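# The cost of multiple exact draws from a regenerative Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerative exact samplers turn i.i.d. tours of a Markov chain, together with a tail bound for the tour length, into a draw from the stationary distribution. Each draw starts from scratch, and nearly every tour is discarded. We ask how many tours are needed for $m$ independent exact draws when the draws may share them. Under a tail bound, we find the limit of the largest probability with which any such sampler can finish within a given budget, and we give a simple sampler that comes arbitrarily close to it. For the bound $M\beta^{-n}$ supplied by drift and minorization, the optimal cost is $\log_\beta m+O(1)$ steps of the chain per draw, however quickly the chain actually regenerates. We then allow arbitrary convex information about the law of the tour length and determine, up to absolute constants, how many exact draws a given number of tours can yield. The results are illustrated with geometric bounds for two Gibbs samplers and with moment bounds.

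## 1 Introduction

Let $\pi$ be a probability distribution that can be reached only through a Markov chain having $\pi$ as its stationary distribution. Under a minorization condition the trajectory of the chain breaks into i.i.d. tours, and one may try to convert these into exact draws from $\pi$. Asmussen, Glynn and Thorisson (1992) show that this requires some information about the tour length $\tau$, and that a suitable tail bound is enough. Hobert and Robert (2004) and Blanchet and Meng (2005) develop the approach for Markov chain Monte Carlo. Flegal and Herbei (2012) implement it, combining the bound $\Pr(\tau\ge n)\le M\beta^{-n}$ that follows from Roberts and Tweedie (1999) with a Bernoulli factory.

The method is expensive. Its mean running time is infinite, and for this reason Blanchet and Meng advise against using it for multiple replications. In a bivariate Gibbs example, Flegal and Herbei use $1.52\times10^9$ tours for 1000 draws. About 70% of the work goes into rejecting the largest proposed mixture index, 37, although no index above 9 is accepted. Faster factories are now available (Huber, 2016), and Lee, Doucet and Łatuszyński (2014) obtain a finite mean cost for uniformly ergodic chains with an atom. These algorithms all produce one draw at a time.

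This suggests a question. The discarded tours are perfectly good tours, and a long run of the chain holds an amount of information about $\pi$ proportional to its length. If the replications share their tours, can $m$ exact i.i.d. draws be had at a cost proportional to $m$? If not, what is the least cost? We answer this (i) when a tail bound is known and (ii) when the law of $\tau$ is known to lie in an arbitrary convex set.

In setting (i) the answer is sharp. Write $\mu=\mathrm E\tau$, let $d(n)$ be the tail bound, and allow a budget of $L$ steps of the chain per draw. Under mild conditions, the largest probability with which an exact sampler can finish within the budget is asymptotically

$$
\exp\Big\{-\frac m\mu\sum_{n>L}d(n)\Big\}.
$$

For a geometric bound, $\log_\beta m+O(1)$ steps per draw are therefore necessary and sufficient. This is also the size of the largest index proposed by the sampler of Flegal and Herbei. Their largest proposal, though almost never accepted, measures the cost per draw for every algorithm that works from the same information. We give a sampler that approaches the optimum and, on most runs, never calls the factory.

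In setting (ii), the number of exact draws obtainable from $n$ tours is within absolute constant factors of $1/w(n)$. Here $w(n)$ is the largest share of time that the longest fraction $1/n$ of tours can occupy, among admissible laws that $n$ observations cannot reliably distinguish from the truth. For example, a bound on $\mathrm E\tau^2$ leads to a cost of order $m^2$. This falls to $m^{4/3}$ if the bound is attained and $\tau$ is nonconstant with a finite fourth moment. If $\tau$ is unbounded, no information about its law gives linear cost.

We are not aware of earlier lower bounds for multiple exact draws in this setting. The closest results concern one approximate draw selected from $n$ proposals (Block and Polyanskiy, 2023; Flamich and Wells, 2024). Several of our tools are borrowed. Ranking proposals by rescaled Poisson arrival times is the device of Maddison, Tarlow and Minka (2014) and Li and El Gamal (2018). Hellinger moduli over convex classes come from Donoho and Liu (1991), and our minimax construction of a test follows the idea of Juditsky and Nemirovski (2009). Göbel, Liu, Manurangsi and Pappik (2024) combine a fast sampler with a rarely used exact correction, on finite spaces where the relevant probabilities can be computed.

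Section 2 describes the class of samplers. Sections 3 and 4 treat settings (i) and (ii), Section 5 contains examples, and Section 6 discusses the scope of the results. Proofs are collected in the appendices.

## 2 Exact sampling from tours

Let $\mathsf X$ be an uncountable standard Borel space. Let $P$ be a positive Harris recurrent kernel on $\mathsf X$ with invariant distribution $\pi$, and assume $P(x,A)\ge s(x)Q(A)$ with $\int s\,d\pi>0$. The split chain (Nummelin, 1984) divides a trajectory started from $Q$ into i.i.d. tours $\xi=(X_1,\dots,X_\tau)$. We write $\Lambda$ for the law of $\xi$, $F$ for the law of $\tau$ on $\mathbb N=\{1,2,\dots\}$, and $\mu<\infty$ for the mean of $F$.

Define a pair $(T,Y)$ by

$$
\Pr(T=n,\ Y\in A)=\frac{\Pr(\tau\ge n,\ X_n\in A)}{\mu}. \tag{1}
$$

The mixture representation of Hobert and Robert (2004) states that $Y\sim\pi$. Equivalently, $\pi$ is the law of a uniformly chosen state from a tour with the length-biased law $\tau(\xi)\Lambda(d\xi)/\mu$.

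Formula (1) makes sense for any law $\Lambda$ on finite nonempty strings of states with finite mean length. We call such a $\Lambda$ a *tour law* and write $\pi_\Lambda$ for the law of $Y$. It is the stationary distribution of the corresponding regenerative process.

### 2.1 Samplers and budgets

A *sampler* reads i.i.d. tours, uses independent auxiliary randomness, stops after $N$ tours, and outputs $Y_1,\dots,Y_m$. It may inspect the tours in full, and its outputs need not be states that it has seen.

Prior information is represented by a set $\mathcal F$ of laws on $\mathbb N$ with finite means. A sampler is *exact for* $\mathcal F$ if, for every tour law $\Lambda'$ whose length law lies in $\mathcal F$, it stops almost surely and its outputs are i.i.d. $\pi_{\Lambda'}$. For the true tour law $\Lambda$, with $F\in\mathcal F$, define

$$
\rho_m(k)=\sup\big\{\Pr\nolimits_\Lambda(N\le k):\ \text{the sampler has $m$ outputs and is exact for }\mathcal F\big\}.
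$$

This is the best chance of completing $m$ draws within $k$ tours. The supremum includes samplers designed with $\Lambda$ in mind.

The main example is

$$
\mathcal F_d=\{G:\ \Pr\nolimits_G(\tau\ge n)\le d(n)\text{ for all }n\},
$$

where $d$ is positive, nonincreasing and summable. The algorithm of Flegal and Herbei fixes $\kappa>1$ and proposes an index $n$ with probability proportional to $d(n)$. It accepts with probability $\Pr(\tau\ge n)/[\kappa d(n)]$, and then returns $X_n$ from the first new tour with $\tau\ge n$. Repeating this $m$ times gives a sampler that is exact for $\mathcal F_d$.

### 2.2 Linear Bernoulli factory

We use the following fact. Given $a>0$ and $\omega\in(0,1)$, there is an algorithm that, for every unknown $p$ with $0\le ap\le1-\omega$, turns an almost surely finite number of i.i.d. Bernoulli$(p)$ variables into one Bernoulli$(ap)$ variable. Existence goes back to Keane and O'Brien (1994). Constructions are given by Nacu and Peres (2005), Flegal and Herbei (2012, Theorem 1) and Huber (2016). None of our results depends on the speed of the factory.

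## 3 Sampling under a tail bound

Throughout this section $\mathcal F=\mathcal F_d$. Put $d(x)=d(\lceil x\rceil)$ for real $x>0$, and let

$$
D(x)=\int_x^\infty d(y)\,dy .
$$

For integer $L$ we have $D(L)=\sum_{n>L}d(n)$.

### 3.1 A pooled sampler

Give the $i$th tour the score $\Gamma_i/\tau_i$, where $\Gamma_1<\Gamma_2<\cdots$ are the points of an independent Poisson process of rate one. In the infinite sequence, the $m$ tours with the lowest scores are i.i.d. and length-biased. After $k$ tours we have $m$ provisional winners, and it remains to decide whether a later tour would displace one of them. The tail bound allows us to simulate just those later tours.

---

**Algorithm I.** Fix $\kappa>1$ and $k\ge m$.

1. Simulate $k$ tours and their scores. Let $u_k$ be the $m$th smallest score.
2. Simulate a Poisson process on $(\Gamma_k,\infty)$ with intensity $\kappa\,d(t/u_k)\,dt$. Its total mass is
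$$
\hat\lambda_k=\kappa\,u_k\,D(\Gamma_k/u_k).
$$
3. For each of its points $t$, let $n=\lceil t/u_k\rceil$. Using the factory on new tours, retain $t$ with probability $\Pr(\tau\ge n)/[\kappa d(n)]$.
4. For each retained $t$, simulate new tours until one has $\tau\ge n$. Give that tour the score $t/\tau$.
5. Order the scored tours by increasing score. Output a uniformly chosen state from each of the first $m$.

---

**Theorem 1.** *Algorithm I is exact for $\mathcal F_d$. This remains true if $k\ge m$ is an almost surely finite stopping time of the sequence $(\Gamma_i,\xi_i)$. Given Step 1, the probability that no further tour is used is at least $e^{-\hat\lambda_k}$.*

The proof is in Appendix A.

**Remark 1.** The observable quantity $\hat\lambda_k=\kappa\int_{\Gamma_k}^\infty d(t/u_k)\,dt$ decreases to zero as $k$ grows. One can therefore choose a tolerance $\alpha$ and continue Step 1 until $\hat\lambda_k\le\alpha$. With probability at least $e^{-\alpha}$ the factory is then never called. The output is exact for every $\alpha$, and no knowledge of $\mu$ is needed.

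### 3.2 The optimal budget

We impose a regularity condition on the bound,

$$
x\,d(x)\big/\sqrt{D(x)}\to0\qquad(x\to\infty), \tag{2}
$$

which holds for geometric bounds and for $d(n)=Mn^{-r}$ with $r>1$. We also assume that the bound is not tight for the true chain:

$$
\Pr(\tau\ge n)<d(n)\ \text{ for all }n,\qquad \Pr(\tau\ge n)/d(n)\to0. \tag{3}
$$

The drift bound used by Flegal and Herbei holds for every $\beta$ in an open interval $(1,\beta^*)$. Hence the second part of (3) is automatic for any such $\beta$, and the first can be arranged by an arbitrarily small increase of $M$.

A budget of $k$ tours amounts on average to $L=\mu k/m$ steps of the chain per draw.

**Theorem 2.** *Assume (2) and (3). Let $m\to\infty$, and let $k=k_m$ and $L=\mu k/m$ satisfy*

$$
\frac m\mu\,D(L)\to\lambda\in(0,\infty). \tag{4}
$$

*Then*

$$
\rho_m(k)\to e^{-\lambda}.
$$

*For Algorithm I, $\hat\lambda_k\to\kappa\lambda$ in probability, and hence $\liminf\Pr(N\le k)\ge e^{-\kappa\lambda}$. Budgets satisfying (4) exist for every $\lambda\in(0,\infty)$.*

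The proof is in Appendix B. Since $\kappa$ may be as close to one as we please, Algorithm I comes arbitrarily close to the optimum.

**Remark 2.** In $m$ runs, the sampler of Flegal and Herbei makes about $\kappa mD(0)/\mu$ proposals. Each exceeds an integer $L$ with probability $D(L)/D(0)$. Along integers $L$ satisfying (4), the probability that the largest proposal is at most $L$ thus tends to $e^{-\kappa\lambda}$. This is the sense in which the largest proposal measures the optimal cost per draw.

**Remark 3.** If $\Lambda$ comes from a split chain, so do the alternative tour laws used in Appendix B. The limit $e^{-\lambda}$ is therefore unchanged if exactness is required only for split chains that satisfy the tail bound.

## 4 Sampling under general information

Tail bounds, moment bounds, bounds on generating functions, known probabilities, and any combination of these define convex sets $\mathcal F$. Such information can interact with the data. For instance, short tours that visibly use up a moment bound leave little room for unseen long ones. The quantity below accounts for this.

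### 4.1 A modulus for exact sampling

For a law $G$ on $\mathbb N$, write $G_j$ for its mass at $j$ and $\mu_G$ for its mean. For $0<u\le1$, let

$$
S_G(u)=\frac1{\mu_G}\max\big\{\mathrm E_G[\tau h(\tau)]:\ 0\le h\le1,\ \mathrm E_Gh(\tau)\le u\big\}.
$$

This is the share of time spent in the longest fraction $u$ of tours. If $\ell$ satisfies $\Pr_G(\tau>\ell)\le u\le\Pr_G(\tau\ge\ell)$, then

$$
\mu_GS_G(u)=u\ell+\mathrm E_G(\tau-\ell)_+ . \tag{5}
$$

Let $H^2(F,G)=\sum_j(\sqrt{F_j}-\sqrt{G_j})^2$ be the squared Hellinger distance, and define

$$
w(n)=\sup\big\{S_G(1/n):\ G\in\mathcal F,\ H^2(F,G)\le1/n\big\}.
$$

Taking $G=F$ and $h\equiv1/n$ shows that $w(n)\ge1/n$.

**Theorem 3.** *Suppose some sampler is exact for $\mathcal F$, and let $F\in\mathcal F$. For all positive integers $m$, $k$ and $n$,*

$$
\sqrt{\rho_m(k)}\ \le\ e^{-m\,w(n)/2}+\sqrt{6k/n}. \tag{6}
$$

*If $\mathcal F$ is convex, then also*

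$$
\rho_m(2n)\ \ge\ 1-16\sqrt{m\,w(n)}. \tag{7}
$$

**Corollary 1.** *Let $\mathcal F$ be convex and admit an exact sampler. Let $m^*(k)$ be the largest $m$ with $\rho_m(k)\ge1/2$, or zero if there is none. There are absolute constants $c,C>0$ such that, for all $k\ge2$,*

$$
\lfloor c/w(k)\rfloor\ \le\ m^*(k)\ \le\ C/w(k).
$$

Both results are proved in Appendix C. The sampler assumed to exist may be arbitrarily slow. We call it the *base sampler*.

**Remark 4.** Suppose a sampler is only required to have its output law within total variation distance $\epsilon$ of $\pi_{\Lambda'}^{\otimes m}$, for every admissible $\Lambda'$. The proof of (6) gives

$$
\sqrt{(\Pr(N\le k)-\epsilon)_+}\le\sqrt{e^{-mw(n)}+\epsilon}+\sqrt{6k/n}.
$$

For $\epsilon=0.01$, say, the upper bound in Corollary 1 survives with another constant. Giving up exactness for a guaranteed approximation therefore gains at most a constant factor in the number of draws.

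### 4.2 A two-stage sampler

The sampler behind (7) first tests whether the time spent beyond age $L$ is negligible. It needs a test whose passing probability decays exponentially in that quantity, simultaneously over $\mathcal F$.

**Lemma 1.** *Let $\mathcal F$ be convex and let $\theta=m\,w(n)\le1/256$. Put $\delta=2\sqrt\theta$ and $L=n\mu\sqrt\theta/m$. There is a function $\psi:\mathbb N^n\to[0,1]$ such that $\mathrm E_F\,\psi(\tau_1,\dots,\tau_n)\ge1-5\delta$ and*

$$
\mathrm E_G\,\psi(\tau_1,\dots,\tau_n)\le\exp\Big\{-\delta-\frac nL\,\mathrm E_G(\tau-L)_+\Big\}\qquad\text{for all }G\in\mathcal F.
$$

The proof is in Appendix C.2.

---

**Algorithm II.**

1. Simulate $n$ tours. With probability $1-\psi(\tau_1,\dots,\tau_n)$, go to Step 3.
2. Simulate $n$ more tours, each with an independent $Z\sim\text{Uniform}(0,L)$. Call a tour a *hit* if $\tau>Z$. If there are at least $m$ hits, output $X_{\lceil Z\rceil}$ from each of the first $m$ and stop.
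3. Use the base sampler to draw $m$ independent pairs $(T_i,Y_i)$ with law (1). Set $Z_i=T_i-U_i$, where the $U_i$ are independent Uniform$(0,1)$ variables.
4. If every $Z_i\le L$, return to Step 3 with probability $q_1/q_2$. In all other cases, output $Y_1,\dots,Y_m$.

---

Here $q_1$ is the probability that Steps 1 and 2 produce an output, and $q_2$ is the probability that every $Z_i\le L$ in Step 3. Neither is known. Appendix C.3 shows that $q_1\le e^{-\delta}q_2$ for every admissible tour law, which allows Step 4 to be carried out with the factory.

## 5 Examples

### 5.1 Geometric bounds

Let $d(n)=M\beta^{-n}$. Then $D(L)=M\beta^{-L}/(\beta-1)$ at integers, and $D$ is linear between them. The solution of $mD(L)/\mu=\lambda$ is within one of

$$
\log_\beta m+\log_\beta\frac{M}{\lambda\mu(\beta-1)}.
$$

Since $\rho_m(k)$ is nondecreasing in $k$, Theorem 2 gives

$$
\rho_m(k)\to\begin{cases}0&\text{if }L-\log_\beta m\to-\infty,\\[2pt] 1&\text{if }L-\log_\beta m\to+\infty.\end{cases}
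$$

The leading term of the total cost, $m\log_\beta m$ steps, depends only on the rate that has been proved. The true chain enters through $\mu$ in the next term.

Table 1 evaluates the stopping rule of Remark 1 for two examples of Flegal and Herbei, using their constants and $\alpha=0.01$. We replace $\Gamma_k$ by $k$ and $u_k$ by $m\varepsilon$, where $\varepsilon$ is their minorization constant. Since $\mu\ge1/\varepsilon$, this is at least the nominal value $m/\mu$ of $u_k$. The entries are plug-in calculations, not simulation results.

*Table 1. Approximate number of tours after which Algorithm I finishes with probability 0.99.*

| Example | $m$ | $\beta$ | $\kappa M$ | $\varepsilon$ | Algorithm I | Reported by Flegal and Herbei |
|---|---|---|---|---|---|---|
| Normal model | 1000 | 1.35 | 17.26 | 0.575 | $2.9\times10^4$ | $1.52\times10^9$ |
| Styrene data | 20 | 1.000083 | 12.74 | 0.0127 | $4.6\times10^4$ | $2.61\times10^8$ |

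A faster factory would recover much of this difference by itself. Theorem 2 identifies the point beyond which neither a better factory nor any reuse of tours can help.

### 5.2 Moment bounds

Blanchet and Meng (2005) work with bounds on the moments of $\tau$. Fix $r>1$ and let $\mathcal F=\{G:\mathrm E_G\tau^r\le B\}$. This set is convex. By Markov's inequality, Algorithm I with $d(n)=Bn^{-r}$ is a base sampler.

**Proposition 1.** *As $n\to\infty$, the following hold, with constants depending on $F$, $B$ and $r$.*

(i) *If $\mathrm E_F\tau^r<B$, then $w(n)\asymp n^{1/r-1}$.*

(ii) *If $\mathrm E_F\tau^r=B$, $\mathrm E_F\tau^{2r}<\infty$ and $F$ is not a point mass, then $w(n)\asymp n^{1/(2r)-1}$.*

The proof is in Appendix D. By Corollary 1, the optimal number of tours for $m$ draws has order $m^{r/(r-1)}$ in case (i) and $m^{2r/(2r-1)}$ in case (ii). An attained bound on the $r$th moment is thus worth as much as a loose bound on moment $2r$.

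### 5.3 A known length law

Suppose $\tau$ is unbounded. For every $\mathcal F$, including $\mathcal F=\{F\}$, equation (5) gives $n\,w(n)\ge nS_F(1/n)\to\infty$. Fix integers $K$ and $K'$ and apply (6) with $k=Km$ and $n=K'm$. Letting first $m$ and then $K'$ tend to infinity gives $\rho_m(Km)\to0$. Even complete knowledge of the law of $\tau$ does not permit linear cost.

## 6 Discussion

For samplers that work from tours and information about their lengths, the cost per exact draw must grow with the number of draws whenever the lengths are unbounded. Under a geometric bound the growth is only logarithmic, and Algorithm I attains it. The optimal cost is proportional to $1/\log\beta$ to leading order, so further savings of that order must come from sharper bounds or from information of another kind.

Other information can indeed help. If $s(x)\equiv\varepsilon$, the last state of each tour has law $\pi$, and one tour per draw suffices (Murdoch and Green, 1998; Hobert and Robert, 2004). This uses the independence of the regeneration indicators from the current state, which is not a property of the law of $\tau$. Our lower bounds also do not cover algorithms that evaluate the target density or restart the chain at chosen states.

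Two further limitations should be noted. We measure cost by the probability of finishing within a budget, and we make no claim that the mean running time is finite. A run that exceeds its budget must be completed for the output to be exact. Also, although Algorithm II is exact on all of $\mathcal F$, it is tuned to $F$ and its test is not given in closed form. It remains open which convex classes admit a single sampler that attains the order in Corollary 1 at every $F$.

## Appendix A: Proof of Theorem 1

The pairs $(\Gamma_i,\xi_i)$, $i\ge1$, form a Poisson process with intensity $dt\,\Lambda(d\xi)$. By the mapping theorem, the pairs $(\Gamma_i/\tau_i,\xi_i)$ form a Poisson process with intensity

$$
\tau(\xi)\,dv\,\Lambda(d\xi)=\mu\,dv\cdot\frac{\tau(\xi)\Lambda(d\xi)}{\mu}.
$$

Thus the scores form a Poisson process of rate $\mu$, and the tours, listed by increasing score, are i.i.d. and length-biased. Uniformly chosen states from the first $m$ are i.i.d. $\pi_\Lambda$.

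Condition on the first $k$ pairs, where $k$ may be a stopping time. The remaining pairs form a Poisson process with intensity $dt\,\Lambda(d\xi)$ on $t>\Gamma_k$. One of them can be among the $m$ lowest scores only if $\tau>t/u_k$.

For almost every $t$, this condition says that $\tau\ge n$, where $n=\lceil t/u_k\rceil$. The relevant pairs therefore arrive with intensity $\Pr(\tau\ge n)\,dt$ and carry independent tours with law $\Lambda(\cdot\mid\tau\ge n)$. By the thinning theorem, Steps 2–4 generate a process with exactly this conditional law. The output consequently has the law described in the first paragraph.

Step 2 produces finitely many points. The factory applies in Step 3 because the retention probability is at most $1/\kappa<1$. Almost surely, a point is retained only if $\Pr(\tau\ge n)>0$, so Step 4 terminates. Finally, Step 2 produces no points with conditional probability $e^{-\hat\lambda_k}$. ∎

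## Appendix B: Proof of Theorem 2

The function $\sqrt D$ is locally Lipschitz. Its derivative is $-d/(2\sqrt D)$ almost everywhere, which is $o(1/x)$ by (2). Hence

$$
\big|\sqrt{D(x')}-\sqrt{D(x)}\big|=o\big(|\log(x'/x)|\big)\qquad\text{as }\min(x,x')\to\infty. \tag{8}
$$

For large $m$ the equation $mD(x)/\mu=\lambda$ has a solution $x_m$, and $x_m\to\infty$. By (8), the budget $k=\lceil mx_m/\mu\rceil$ satisfies (4).

Now take any sequence satisfying (4). Then $D(L)\to0$, so $L\to\infty$ and $k\ge m$ eventually.

### B.1 Performance of Algorithm I

Suppose random variables $v_m>0$ satisfy $\mu v_m/m=1+O_P(m^{-1/2})$. Since $\Gamma_k/k=1+O_P(m^{-1/2})$, we have $\Gamma_k/v_m=L(1+O_P(m^{-1/2}))$. By (8),

$$
\sqrt{mD(\Gamma_k/v_m)}-\sqrt{mD(L)}\to0
$$

in probability, and therefore

$$
v_mD(\Gamma_k/v_m)\to\lambda\qquad\text{in probability}. \tag{9}
$$

We show that $u_k$ is such a sequence. It is at least the $m$th smallest score in the infinite sequence of Appendix A, and that score is $(m+O_P(\sqrt m))/\mu$.

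For the other direction, fix $c>0$ and put $v=(m+c\sqrt m)/\mu$. The number $R$ of scores at most $v$ in the infinite sequence is Poisson with mean $m+c\sqrt m$. Let $R'$ count those among them whose index exceeds $k$. Given $\Gamma_k$, the variable $R'$ is Poisson with mean

$$
\int_{\Gamma_k}^\infty\Pr(\tau\ge t/v)\,dt\le vD(\Gamma_k/v).
$$

By (9), $R'=O_P(1)$. The central limit theorem now gives

$$
\Pr(u_k>v)=\Pr(R-R'<m)\to\Phi(-c),
$$

where $\Phi$ is the standard normal distribution function. Since $c$ is arbitrary, $\mu u_k/m=1+O_P(m^{-1/2})$.

Applying (9) to $u_k$ gives $\hat\lambda_k\to\kappa\lambda$ in probability. By Theorem 1 and bounded convergence, $\liminf\Pr(N\le k)\ge e^{-\kappa\lambda}$. Letting $\kappa\downarrow1$ gives $\liminf\rho_m(k)\ge e^{-\lambda}$.

### B.2 Bound for every sampler

Fix $\epsilon\in(0,1)$ and let $\ell=\lfloor L\rfloor+1$. Let $\sigma$ be the measure on $\{\ell,\ell+1,\dots\}$ with

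$$
\sigma([n,\infty))=(1-\epsilon)d(n),\qquad n\ge\ell.
$$

Its total mass is $\eta=(1-\epsilon)d(\ell)\le d(L)$, which tends to zero. Its first moment is

$$
g=\sum_jj\sigma_j=L\eta+\int_L^\infty\sigma((x,\infty))\,dx=L\eta+(1-\epsilon)D(L).
$$

Choose distinct points $\partial_1,\partial_2,\dots$ of $\mathsf X$ with zero $\pi$-probability. By (1), tours with law $\Lambda$ almost surely avoid them. Define

$$
\Lambda'=(1-\eta)\Lambda+\sum_j\sigma_j\,\delta_{(\partial_j,\partial_{j-1},\dots,\partial_1)} .
$$

If $\Lambda$ comes from a split chain, then $\Lambda'$ comes from the chain with regeneration measure $(1-\eta)Q+\sum_j\sigma_j\delta_{\partial_j}$ that moves from $\partial_j$ to $\partial_{j-1}$ and regenerates at $\partial_1$. This justifies Remark 3.

We check that the length law of $\Lambda'$ lies in $\mathcal F_d$ for large $m$. By (3), there is $n_0$ such that $\Pr_\Lambda(\tau\ge n)\le\epsilon d(n)$ for $n\ge n_0$. For these $n$,

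$$
\Pr\nolimits_{\Lambda'}(\tau\ge n)\le\epsilon d(n)+(1-\epsilon)d(\max\{n,\ell\})\le d(n).
$$

For each of the finitely many $n<n_0$, the left side is at most $\Pr_\Lambda(\tau\ge n)+\eta$. This is eventually below $d(n)$, by the strict inequality in (3).

Take any exact sampler. Let $E$ be the event that $N\le k$ and no output is one of the $\partial_j$. This event is determined by the first $k$ tours and the auxiliary randomness. Exactness at $\Lambda$ gives $\Pr_\Lambda(E)=\Pr_\Lambda(N\le k)$. Using $\Lambda'\ge(1-\eta)\Lambda$ and then exactness at $\Lambda'$,

$$
(1-\eta)^k\Pr\nolimits_\Lambda(N\le k)\le\Pr\nolimits_{\Lambda'}(E)\le\Big(\frac{(1-\eta)\mu}{(1-\eta)\mu+g}\Big)^m\le\Big(1+\frac g\mu\Big)^{-m}.
$$

For $\eta\le1/2$ we have $-\log(1-\eta)\le\eta+\eta^2$, and for $x\ge0$ we have $\log(1+x)\ge x-x^2/2$. Since $k\eta=mL\eta/\mu$, it follows that

$$
\log\rho_m(k)\le-(1-\epsilon)\frac m\mu D(L)+k\eta^2+\frac{mg^2}{2\mu^2}.
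$$

By (2) and (4), $m(L\eta)^2=o(mD(L))\to0$ and $mD(L)^2\to0$. The last two terms therefore vanish in the limit. Hence $\limsup\rho_m(k)\le e^{-(1-\epsilon)\lambda}$, and we let $\epsilon\downarrow0$. ∎

## Appendix C: Proofs for Section 4

We use standard properties of the Hellinger distance $H$, the $L^2$ distance between square roots of densities. Its square is convex in each argument, is at most the $L^1$ distance, and is subadditive over product measures. For probability measures $\nu,\nu'$ and any event $E$, the triangle inequality in $L^2$ gives $|\sqrt{\nu(E)}-\sqrt{\nu'(E)}|\le H(\nu,\nu')$.

### C.1 Proof of (6)

Let $G\in\mathcal F$ satisfy $H^2(F,G)\le1/n$, and let $h$ attain the maximum defining $S_G(1/n)$. Choose a point $\partial$ with $\pi(\{\partial\})=0$.

Define a tour law $\Lambda_0$ by first drawing a length $j$ from $G$. If $F_j>0$, draw the tour from $\Lambda(\cdot\mid\tau=j)$. Otherwise use $j$ copies of $\partial$. Then $H(\Lambda,\Lambda_0)=H(F,G)$.

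Obtain $\Lambda'$ from $\Lambda_0$ by replacing a tour of length $j$, with probability $h(j)$, by $j$ copies of $\partial$. The length law is still $G$, and

$$
H^2(\Lambda_0,\Lambda')\le2/n,\qquad \pi_{\Lambda'}(\{\partial\})\ge S_G(1/n).
$$

In particular, $H^2(\Lambda,\Lambda')\le(1+\sqrt2)^2/n\le6/n$.

For an exact sampler, let $E$ be the event that $N\le k$ and no output equals $\partial$. Then $\Pr_\Lambda(E)=\Pr_\Lambda(N\le k)$ and $\Pr_{\Lambda'}(E)\le e^{-mS_G(1/n)}$. Since $E$ depends only on the first $k$ tours and the auxiliary randomness,

$$
\sqrt{\Pr\nolimits_\Lambda(N\le k)}\le e^{-mS_G(1/n)/2}+\sqrt{6k/n}.
$$

Optimizing over $G$ and over the sampler proves (6). ∎

### C.2 Proof of Lemma 1

*Step 1: comparison of means.* For any two laws $F$ and $G$ with finite means,

$$
H^2(F,G)\le1/n\ \text{ and }\ S_G(1/n)\le1/16\quad\Longrightarrow\quad\mu_G\le2\mu_F. \tag{10}
$$

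To see this, write $S=S_G(1/n)$ and take $\ell$ as in (5) with $u=1/n$. Then $\ell\le nS\mu_G$ and $\mathrm E_G(\tau\wedge\ell)\ge(1-S)\mu_G$. The triangle inequality in $L^2$ with weights $j\wedge\ell$ gives

$$
\sqrt{(1-S)\mu_G}\le\sqrt{\mathrm E_F(\tau\wedge\ell)}+\sqrt\ell\,H(F,G)\le\sqrt{\mu_F}+\sqrt{S\mu_G}.
$$

Since $(\sqrt{1-S}-\sqrt S)^2\ge1-2\sqrt S\ge1/2$, this proves (10).

*Step 2: a bound over the whole class.* Write $w=w(n)$, so that $w\le\theta\le1/256$. Suppose $G\in\mathcal F$ and $H^2(F,G)\le1/n$. By (5) and (10),

$$
\ell\le2nw\mu\le L\qquad\text{and}\qquad\mathrm E_G(\tau-L)_+\le\mathrm E_G(\tau-\ell)_+\le2w\mu .
$$

For arbitrary $G\in\mathcal F$, apply this to $(1-t)F+tG$ with $t=1/(1+nH^2(F,G))$. This mixture lies in $\mathcal F$, and its squared Hellinger distance from $F$ is at most $1/n$. We obtain $t\,\mathrm E_G(\tau-L)_+\le2w\mu$. With $z(G)=\mathrm E_G(\tau-L)_+/L$, this reads

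$$
n\,z(G)\le\delta\big(1+nH^2(F,G)\big)\qquad\text{for all }G\in\mathcal F. \tag{11}
$$

*Step 3: one function for all alternatives.* Let $\mathcal K=[3/4,5/4]^{\mathbb N}$ with the product topology. For $\phi\in\mathcal K$, define

$$
J(\phi,G)=2-\mathrm E_G\,\phi(\tau)-\mathrm E_F\,\phi(\tau)^{-1}.
$$

Given $G$, let $f_j=(G_j-F_j)/[4(G_j+F_j)]$ and $\chi=\sum_j(G_j-F_j)^2/(G_j+F_j)$, with $0/0=0$. Then $|f|\le1/4$ and $\chi\ge H^2(F,G)$. Since $(1-f)^{-1}\le1+f+\frac43f^2$,

$$
J(1-f,G)\ge\mathrm E_Gf-\mathrm E_Ff-\tfrac43\mathrm E_Ff^2\ge\frac\chi4-\frac\chi{12}\ge\frac{H^2(F,G)}6 .
$$

Together with (11), this gives

$$
\sup_{G\in\mathcal F}\ \min_{\phi\in\mathcal K}\ \big\{n\,z(G)-6\delta nJ(\phi,G)\big\}\le\delta .
$$

We now use the minimax theorem of Fan (1953). It allows the minimum and supremum of a real function to be exchanged if the function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. The expression in braces is affine in $G$. It is convex in $\phi$, and continuous in $\phi$ by dominated convergence. Hence there is a single $\phi\in\mathcal K$ such that

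$$
n\,z(G)\le\delta+6\delta nJ(\phi,G)\qquad\text{for all }G\in\mathcal F. \tag{12}
$$

*Step 4: the test.* Set

$$
\Psi=\big(\mathrm E_F\phi^{-1}\big)^n\prod_{i=1}^n\phi(\tau_i),\qquad \psi=\min\{1,\ e^{-2\delta}\Psi^{6\delta}\}.
$$

The inequality $xy\le e^{x+y-2}$ for $x,y>0$ gives $\mathrm E_G\Psi\le e^{-nJ(\phi,G)}$. Since $6\delta\le1$, Jensen's inequality and (12) yield

$$
\mathrm E_G\psi\le e^{-2\delta}(\mathrm E_G\Psi)^{6\delta}\le e^{-\delta-nz(G)} .
$$

Under $F$ we have $\mathrm E_F\Psi^{-1}=1$. Using $1-\min\{1,e^{-x}\}\le x_+$ and $(\log y)_+\le y/e$, we get

$$
\mathrm E_F(1-\psi)\le2\delta+6\delta\,\mathrm E_F(\log\Psi^{-1})_+\le(2+6/e)\,\delta\le5\delta .
$$

This proves both assertions. ∎

### C.3 Proof of (7)

We may assume $\theta=mw(n)\le1/256$, since (7) is otherwise trivial. Run Algorithm II on any tour law $\Lambda'$ with length law $G\in\mathcal F$. Put $p=\mathrm E_G(\tau\wedge L)/L>0$ and $z=z(G)$.

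*Step 3 can be carried out.* Fix a Borel isomorphism $\iota:\mathbb N\times\mathsf X\to\mathsf X$, and feed the base sampler the relabelled tours $(\iota(1,X_1),\dots,\iota(\tau,X_\tau))$. Their length law is $G$, so applying $\iota^{-1}$ to an output gives a pair $(T,Y)$ with law (1). For $Z=T-U$,

$$
\Pr(Z\in dx,\ Y\in A)=\mu_G^{-1}\Pr(\tau>x,\ X_{\lceil x\rceil}\in A)\,dx . \tag{13}
$$

In particular, $q_2=(p/(p+z))^m>0$. Let $\nu$ be the law of $Y$ given $Z\le L$.

*The first stage.* A tour in Step 2 is a hit with probability $p$. By (13), the state that a hit supplies has law $\nu$. Steps 1 and 2 therefore produce the subprobability measure $q_1\nu^{\otimes m}$.

Let $R\sim\text{Binomial}(n,p)$ be the number of hits. Markov's inequality applied to $(1+z/p)^R$ gives

$$
\Pr(R\ge m)\le(1+z)^n(1+z/p)^{-m}\le e^{nz}q_2 .
$$

Steps 1 and 2 use independent tours, so Lemma 1 yields

$$
q_1=\mathrm E_G\psi\cdot\Pr(R\ge m)\le e^{-\delta}q_2 . \tag{14}
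$$

*Step 4 can be carried out.* Independent runs of Steps 1–2 and of Step 3 provide coins with success probabilities $q_1$ and $q_2$. Repeatedly choose one of the two coins with equal probability and flip it, stopping at the first success. That success comes from the first coin with probability $y=q_1/(q_1+q_2)$. This is the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017).

By (14), $2y\le2/(1+e^\delta)<1$, so the linear factory provides Bernoulli$(2y)$ variables. Draw $I$ with $\Pr(I=i)=2^{-i}$ for $i\ge1$, and report success if $I$ independent such variables all equal one. The success probability is

$$
\sum_{i\ge1}2^{-i}(2y)^i=\frac y{1-y}=\frac{q_1}{q_2}.
$$

*Exactness.* One pass through Steps 3 and 4 produces the measure $\pi_{\Lambda'}^{\otimes m}-q_1\nu^{\otimes m}$, which has mass $1-q_1>0$. The loop therefore terminates. The output law of the whole algorithm is

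$$
q_1\nu^{\otimes m}+(1-q_1)\,\frac{\pi_{\Lambda'}^{\otimes m}-q_1\nu^{\otimes m}}{1-q_1}=\pi_{\Lambda'}^{\otimes m}.
$$

*Cost at $\Lambda$.* Now take $G=F$. By (11),

$$
\mathrm ER=\frac{n\mu}L-nz(F)\ge\frac m{\sqrt\theta}-2\sqrt\theta\ge\frac{2m}{3\sqrt\theta}\ge2m .
$$

Chebyshev's inequality gives $\Pr(R<m)\le4/\mathrm ER\le6\sqrt\theta$. Step 1 fails with probability at most $5\delta=10\sqrt\theta$. The algorithm thus stops after $2n$ tours with probability at least $1-16\sqrt\theta$. ∎

### C.4 Proof of Corollary 1

We first show that

$$
w(n')\ge\frac{n}{16\,n'}\,w(n)\qquad\text{for }n'\ge n. \tag{15}
$$

Put $t=n/n'$. Let $G\in\mathcal F$ satisfy $H^2(F,G)\le1/n$, and let $h$ attain $S_G(1/n)$.

Suppose first that $\mu_G\ge\mu/2$. The mixture $G'=(1-t)F+tG$ has $H^2(F,G')\le1/n'$ and $\mu_{G'}\le2\mu_G$. The choice $h'(j)=tG_jh(j)/G'_j$ then shows that $S_{G'}(1/n')\ge tS_G(1/n)/2$.

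Suppose instead that $\mu_G<\mu/2$. Then (10), with $F$ and $G$ exchanged, gives $S_F(1/n)>1/16$. Scaling the maximizing function by $t$ gives $S_F(1/n')\ge t/16$.

In both cases $w(n')\ge tS_G(1/n)/16$, which proves (15).

If $\rho_m(k)\ge1/2$, then (6) with $n=54k$ gives

$$
e^{-mw(54k)/2}\ge2^{-1/2}-1/3>e^{-1}.
$$

Hence $mw(54k)<2$, and (15) gives $m\le1728/w(k)$.

Conversely, let $n=\lfloor k/2\rfloor\ge k/3$. By (15), $w(n)\le48w(k)$. If $m\le1/(49152\,w(k))$, then $mw(n)\le1/1024$, and (7) gives $\rho_m(k)\ge1/2$. ∎

## Appendix D: Proof of Proposition 1

Every $G\in\mathcal F$ has $1\le\mu_G\le B^{1/r}$. If $0\le h\le1$ and $\mathrm E_Gh\le1/n$, Hölder's inequality gives

$$
\mathrm E_G[\tau h]\le\big(\mathrm E_G[\tau^rh]\big)^{1/r}\,n^{1/r-1}. \tag{16}
$$

(i) The upper bound follows from (16) and $\mathrm E_G[\tau^rh]\le B$. For the lower bound, let $c=\min\{1/2,\ B-\mathrm E_F\tau^r\}$ and

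$$
G=(1-c/n)F+(c/n)\,\delta_{\lfloor n^{1/r}\rfloor}.
$$

Then $G\in\mathcal F$, $H^2(F,G)\le1/n$, and $S_G(1/n)\ge c\lfloor n^{1/r}\rfloor/(nB^{1/r})$.

(ii) Let $G\in\mathcal F$ satisfy $H^2(F,G)\le1/n$, and let $h$ be as in (16). Put $\Delta_j=\sqrt{(1-h(j))G_j}-\sqrt{F_j}$. The triangle inequality gives $\sum_j\Delta_j^2\le4/n$. Expanding the square and using the Cauchy–Schwarz inequality,

$$
\mathrm E_G[\tau^r(1-h)]=\sum_jj^r\big(\sqrt{F_j}+\Delta_j\big)^2\ge B-4\sqrt{\mathrm E_F\tau^{2r}/n}.
$$

Since $\mathrm E_G\tau^r\le B$, we obtain $\mathrm E_G[\tau^rh]\le4\sqrt{\mathrm E_F\tau^{2r}/n}$. The upper bound now follows from (16).

For the lower bound, choose $i<j$ with $F_i,F_j>0$, and fix a small $c>0$. For large $n$, form $G$ from $F$ by moving mass $cn^{-1/2}$ from $j$ to $i$, and then mass $c/n$ from $i$ to $\lfloor n^{1/(2r)}\rfloor$. The first move lowers the $r$th moment by at least $cn^{-1/2}$, and the second raises it by at most that amount. Hence $G\in\mathcal F$. Moreover,

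$$
H(F,G)\le n^{-1/2}\Big(c\sqrt{1/F_i+1/F_j}+\sqrt{2c}\Big)\le n^{-1/2}
$$

when $c$ is small enough. Finally, $S_G(1/n)\ge c\lfloor n^{1/(2r)}\rfloor/(nB^{1/r})$. ∎
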